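# On completeness with censored and with multiple endogenous regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study completeness in the first stage $X=\mu(\nu(Z)+\varepsilon)$, where $\varepsilon$ has a density and is independent of $Z$, and $\nu(Z)$ has a positive density. Known sufficient conditions make no use of $\mu$ and require a zero-free characteristic function. We show that $\mu$ is decisive. Suppose first that $X$ is scalar and $\mu$ is constant on a left half-line, as for tobit and count regressors. Then $X$ is complete for all integrable functions if the right tail of the error density vanishes, or is comparable to a log-concave function or to a monotone subexponential density. Suppose next that each of several regressors is a monotone function of its own latent variable. If at most one of these functions is strictly increasing, bounded completeness holds for a topologically generic error density. Otherwise it fails on an $L^1$-open dense set of densities, however many instruments enter $\nu$. A discrete instrument with $K$ values that shifts the error law raises this bound from one to exactly $2K-1$.

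## 1 Introduction

Given two random elements $X$ and $Z$, call a measurable function $h$ *null* if $\mathbb E|h(X)|<\infty$ and

$$\mathbb E[h(X)\mid Z]=0\quad\text{a.s.}\tag{1.1}$$

We say that $X$ is *complete* for $Z$ if $h(X)=0$ a.s. for every null $h$, and *bounded complete* if this holds for every bounded null $h$. These properties play the role of the rank condition in nonparametric instrumental regression (Newey and Powell, 2003) and in many related problems, such as demand estimation (Berry and Haile, 2014). They cannot be confirmed by a test without further restrictions (Canay et al., 2013), so one needs to know which models of $X$ deliver them.

The main answer is that of D'Haultfœuille (2011), who builds on Ghosh and Singh (1966) and Mattner (1992, 1993). He considers $X=\mu(\nu(Z)+\varepsilon)$ with an independent error and a large support. Bounded completeness holds if the characteristic function of $\varepsilon$ has no zero, a condition usually regarded as mild. For completeness he requires in addition a Gaussian or a heavy-tailed error, and he shows that light-tailed errors can fail when $\mu$ is the identity. Other sufficient conditions are given by Hu et al. (2017) and Hu and Shiu (2018), and Hu and Shiu (2022) base a test on the zeros of the characteristic function. Andrews (2017) and Chen et al. (2014) show that completeness is generic in large classes of joint distributions. The resulting view is that bounded completeness is cheap when there are as many instruments as regressors, whereas completeness is expensive.

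This paper shows that, within the same model, each half of this view is reversed in a leading case.

The first case is that of a scalar censored or count regressor, which is what motivates the function $\mu$. We prove that such a regressor is complete, and not merely bounded complete, under a regularity condition on one tail of the error. Every log-concave density qualifies, and so do finite normal mixtures and the Student, lognormal and Pareto laws. The characteristic function may have zeros, and the structural function need only be integrable. If the tail is log-concave and lighter than exponential, an index that covers a half-line is enough. An example shows that some regularity of the tail is needed.

The second case is that of several regressors, each a monotone transformation of a latent variable. Let $d$ be the number of transformations that are strictly increasing. We obtain an order condition that has no counterpart in linear models. Bounded completeness is generic if $d\le1$, and fails on an open dense set of error densities if $d\ge2$. In the latter case the null functions generically approximate, on compact sets, any continuous function of these $d$ latent variables. Instruments that only move $\nu$ are of no help. An instrument with $K$ values that moves the law of $\varepsilon$ restores generic bounded completeness exactly when $2K>d$.

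Our first result is a convolution theorem of the Titchmarsh type. The closest analytic work that we know is that of Domar (1981) and Borichev and Hedenmalm (1995) on translates in weighted spaces. Here the kernel is positive and serves as its own weight, which permits a direct proof. One step uses the classical transform method of Carleman (1944), as developed by Domar (1975). The count $2K>d$ is the one behind the topological stable rank of algebras of continuous functions (Rieffel, 1983). To our knowledge, the consequences for completeness are new.

Section two states the results and section three applies them to instrumental regression. Section four concludes. All proofs are in section five.

## 2 Main results

Throughout, $\mu$ and $\nu$ are measurable and

$$X=\mu(X^*),\qquad X^*=\nu(Z)+\varepsilon\in\mathbb R^p.\tag{2.1}$$

The dimension of $Z$ is arbitrary. Exogenous covariates can be accommodated by conditioning on them, and we leave them out. The basic assumptions are the following.

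**A1.** $\varepsilon$ is independent of $Z$ and has a density $f$.

**A2.** $\nu(Z)$ has a density that is positive on $\mathbb R^p$.

We begin with $p=1$. A *subexponential density* is a positive probability density $\gamma$ on $[0,\infty)$ such that $\gamma(t+1)/\gamma(t)\to1$ and $(\gamma*\gamma)(t)/\gamma(t)\to2$ as $t\to\infty$ (see Foss et al., 2011, chapter 4). We write $f\asymp\ell$ when $f/\ell$ is bounded and bounded away from zero.

**A3.** $\mu$ is constant on a half-line $(-\infty,t_0]$.

**A4.** On some half-line $[t_1,\infty)$, one of the following holds:

(a) $f=0$;

(b) $f\asymp\ell$, where $\ell$ is positive and log-concave;

(c) $f\asymp\ell$, where $\ell(t)=e^{-ct}\gamma(t)$, $c\ge0$, and $\gamma$ is a non-increasing subexponential density.

Assumption A3 holds for tobit regressors, $\mu(t)=\max(0,t)$, for counts, $\mu(t)=\lfloor e^t\rfloor$, and for ordered choices with a lowest category. After a change of signs it also covers top-coded variables and durations censored at a fixed date. A4 then bears on the left tail.

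Assumption A4 concerns one tail, and only up to bounded factors. Case (a) includes the uniform and triangular laws. Case (b) includes the normal, logistic, Laplace and extreme value laws and all finite normal mixtures. Case (c) includes the Student, Pareto and lognormal laws and the Weibull laws with shape below one.

**Theorem 2.1** *Suppose that $p=1$ and that (2.1), A1, A3 and A4 hold.*

*1) Under A2, $X$ is complete for $Z$.*

*2) Suppose that A4(b) holds and $t^{-1}\log\ell(t)\to-\infty$. Then $X$ is complete for $Z$ as soon as $\nu(Z)$ has a density that is positive on some half-line $(-\infty,z_0)$.*

The idea of the proof is as follows. A null function gives a solution $g=h\circ\mu$ of the equation $\int g(t)f(t-z)dt=0$. When $\mu$ is the identity, each complex zero $s$ of the Laplace transform of $f$ produces the solution $e^{st}$. These solutions are the reason why completeness is demanding. Under A3, $g$ must vanish on a half-line, and we show that the equation has no such solution. The difficulty is that $g$ may grow almost as fast as $1/f$. Its Laplace transform need not exist anywhere, and its domain need not overlap that of the transform of $f$.

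Assumption A3 cannot be replaced by discreteness of $X$. If $X=\lfloor X^*\rfloor$ and $\varepsilon$ is uniform on $[0,2]$, then $h(x)=(-1)^x$ is null. Part 2 does not extend to exponential tails. If $\varepsilon$ is standard Laplace, $\nu(Z)<0$ and $X=\max(0,X^*)$, every bounded $h$ with $h(0)=\int_0^\infty h(t)e^{-t}dt=0$ is null. Finally, A4 cannot be dropped, or replaced by a moment condition.

**Proposition 2.2** *Let $A$ be an infinite set of positive integers whose successive gaps tend to infinity. Let $f=\sum_{n\in A}\pi_n\mathbb 1_{[n,n+1)}$, with arbitrary positive weights that sum to one, and let $\mu(t)=\max(0,t)$. Then there is a law of $\nu(Z)$ satisfying A2 such that, under A1, $X$ is not complete for $Z$.*

We now let $p$ be arbitrary. We also weaken A1, by allowing a discrete instrument to change the law of the error.

**A1'.** $Z$ has a component $D$ that takes each of the values $1,\dots,K$ with positive probability. Given $Z$, $\varepsilon$ has density $f_D$.

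**A2'.** Given $D=k$, $\nu(Z)$ has a density that is positive on $\mathbb R^p$, for each $k$.

**A5.** $\mu(t)=(\mu_1(t_1),\dots,\mu_p(t_p))$, where each $\mu_j$ is non-decreasing.

For $K=1$ we recover A1 and A2. We call $X_j$ *unlimited* if $\mu_j$ is strictly increasing, and *limited* otherwise. A limited regressor is *censored* if $\mu_j$ is constant on a left or a right half-line. Let $d$ be the number of unlimited regressors, and let $X_U^*$ and $\varepsilon_U$ be the corresponding subvectors. Note that $X_U^*$ is a function of $X$. Let $\psi_k$ be the characteristic function of $\varepsilon_U$ given $D=k$.

**Theorem 2.3** *Suppose that (2.1), A1', A2' and A5 hold and that every limited regressor is censored. Then $X$ is bounded complete for $Z$ if and only if $\psi_1,\dots,\psi_K$ have no common zero in $\mathbb R^d$. In particular, if $d=0$, $X$ is bounded complete for all error densities.*

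Thus the errors of the censored regressors are irrelevant, as is their dependence on the other errors. When $d=p$ and $K=1$, the statement is the classical consequence of Wiener's theorem.

It remains to see how restrictive the criterion is. Let $\mathcal F$ be the complete metric space of $K$-tuples of densities on $\mathbb R^p$, with the distance $\sum_k\|f_k-f_k'\|_1$. A property is *generic* if it holds on a countable intersection of open dense subsets of $\mathcal F$. In the next result, limited regressors need not be censored.

**Theorem 2.4** *Suppose that (2.1), A1' and A5 hold.*

*1) If $d<2K$ and A2' holds, $X$ is generically bounded complete for $Z$.*

*2) If $d\ge2K$, there is an open dense subset of $\mathcal F$ on which $X$ is not bounded complete for $Z$, whatever $\nu$ and the law of $Z$.*

*3) If $d\ge2K$, the following is generic. Every continuous real function on a compact subset of $\mathbb R^d$ is a uniform limit of real trigonometric polynomials $P$ such that $\mathbb E[P(X_U^*)\mid Z]=0$.*

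A characteristic function is complex valued, so a common zero solves $2K$ real equations in $d$ unknowns. If $d<2K$, a small perturbation removes all solutions. If $d\ge2K$, solutions can be created, and they survive all further small perturbations. There is no conflict with Andrews (2017), because the distributions satisfying (2.1) form a thin subset of all joint distributions. Theorem 2.4 shows that genericity in the large set says nothing about this subset.

The failure is not confined to exotic laws. Take $K=1$, $d\ge2$ and $\varepsilon_U=\theta_J+\xi$. Here $J$ is an unobserved type independent of $\xi$, and $\theta_1,\theta_2,\theta_3$ are not collinear. Suppose that each of the three types has probability $\pi_j<1/2$. Then the $\pi_j$ are the sides of a triangle, so that $\sum_j\pi_je^{i\omega\cdot\theta_j}=0$ for some $\omega$. Hence $\cos(\omega\cdot X_U^*)$ is null, whatever the law of $\xi$.

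In another natural class, failure is the only possibility.

**Proposition 2.5** *Suppose that (2.1), A1 and A5 hold and $d\ge2$. Let $\Omega\subset\mathbb R^d$ be a compact convex set with a $C^\infty$ boundary of positive Gaussian curvature. Suppose that the density of $\varepsilon_U$ is $C^\infty$ and positive on $\Omega$, boundary included, and zero outside. Then $X$ is not bounded complete for $Z$. The same is true for all error densities in an $L^1$-neighborhood of $f$.*

For instance, truncating a smooth positive density to any ellipsoid destroys bounded completeness. In dimension one, by contrast, a truncated exponential law has a zero-free characteristic function. Zeros of Fourier transforms of convex sets have been studied by Kobayashi (1989), among others. Our proof combines the standard asymptotic expansion with a parity argument of the Borsuk–Ulam type, which needs no symmetry of the density.

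## 3 Implications for nonparametric instrumental regression

Consider the system

$$Y=\varphi(X)+\eta,\qquad \mathbb E[\eta\mid Z]=0,\qquad X=\mu(\nu(Z)+\varepsilon),\tag{3.1}$$

where $Y$ and $\varphi(X)$ are integrable. The identified set consists of the functions $\varphi'$ such that $\varphi'(X)$ is integrable and $\mathbb E[Y-\varphi'(X)\mid Z]=0$.

**Proposition 3.1** *Suppose that (3.1) holds.*

*1) Under the conditions of either part of Theorem 2.1, $\varphi$ is identified among all integrable functions.*

*2) Under A1', A2' and A5, a bounded $\varphi$ is identified among bounded functions for all error densities if every regressor is censored, and generically if $d<2K$.*

*3) Suppose that A1' and A5 hold, that $d=p\ge2K$, and that $\mu$ and $\varphi$ are continuous. Then the following is generic. For every compact $Q\subset\mu(\mathbb R^p)$, every continuous $\varphi_1$ on $Q$ and every $\delta>0$, the identified set contains a function $\varphi_2$ such that $\varphi_2-\varphi$ is bounded and $\sup_Q|\varphi_2-\varphi_1|<\delta$.*

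D'Haultfœuille (2011) found a trade-off between restrictions on $\varepsilon$ and restrictions on $\varphi$. Part 1 removes it for censored and count regressors with a regular error tail. For counts, even his result on polynomially bounded $\varphi$ did not apply, because $\mu$ grows exponentially.

Part 3 goes in the other direction. With two unlimited regressors and an independent error, the instrumental restriction generically does not determine the sign of $\varphi(x)-\varphi(x')$ for any pair $x\ne x'$. This statement puts no prior bound on the norm of $\varphi$. Such a bound would reduce the identified set.

Completeness is invariant under measurable one-to-one transformations of $X$. Part 2 of Theorem 2.4 therefore applies to invertible simultaneous systems $r(X)=\nu(Z)+\varepsilon$ with independent errors and at least two equations, such as price and quantity in a market. In these systems, the equilibrium variables are generically not bounded complete for the shifters. The identification results of Matzkin (2008) and Berry and Haile (2018) are unaffected, since they exploit full independence.

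The results also separate two approaches to (3.1). The control variate approach (Newey et al., 1999) needs to recover $\varepsilon$, and so needs unlimited regressors. The completeness approach works best when regressors are censored, and generically fails under A1 once two of them are unlimited.

## 4 Conclusion

In the additive model, completeness depends on the way the latent variables are observed. A scalar censored regressor is complete under a tail condition met by most standard error laws. With several regressors, bounded completeness is generic exactly when fewer than $2K$ of them are unlimited.

Some questions remain open. We have no analogue of Theorem 2.1 for unbounded functions of several censored regressors with dependent errors. Assumption A4 leaves out some regular tails, such as $t^{-1/2}e^{-t}$. Lastly, we have relaxed the independence of the error only through a discrete instrument.

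## 5 Proofs

We write $\check f(t)=f(-t)$. The letter $C$ denotes finite constants that may change from line to line.

### 5.1 Theorem 2.1

**A lemma.** Let $\mathcal B$ be a Banach space of locally integrable complex functions on $\mathbb R$. We assume that its norm depends only on $|u|$ and increases with it, and that convergence in $\mathcal B$ implies local convergence in $L^1$. We also assume that, for every $\delta>0$,

$$\|m*u\|\le C_\delta\|u\|\int|m(t)|e^{\delta|t|}dt\tag{5.1}$$

whenever $u\in\mathcal B$ and the integral is finite.

**Lemma 5.1** *Let $u\in\mathcal B$ satisfy $\int_{-\infty}^0|u(t)|e^{\delta_0|t|}dt<\infty$ for some $\delta_0>0$. Let $v\in L^1(\mathbb R)$ be nonzero, and suppose that convolution by $|v|$ is bounded on $\mathcal B$. Let $T_R$ be convolution by $v\mathbb 1_{\{|t|>R\}}$, and suppose that its spectral radius $\rho_R$ tends to zero as $R\to\infty$. If $v*u=0$, then $u=0$.*

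*Proof.* Put $v_R=v\mathbb 1_{[-R,R]}$ and $V(s)=\int v_R(t)e^{-st}dt$. Choose a real $y$ at which the Fourier transform of $v$ is nonzero. Then choose $R$ such that $|V(iy)|>\rho_R$. Let $\Delta$ be an open disc with center $iy$ and radius less than $\delta_0$, on which $|V|>\rho_R$.

Define $e_s(t)=e^{st}\mathbb 1_{\{t>0\}}$ if $\operatorname{Re}s<0$, and $e_s(t)=-e^{st}\mathbb 1_{\{t<0\}}$ if $\operatorname{Re}s>0$. In both cases, $v_R*e_s-V(s)e_s$ is equal to

$$q_s(t)=e^{st}\Big(\int_{-\infty}^tv_R(x)e^{-sx}dx-V(s)\mathbb 1_{\{t>0\}}\Big).$$

This function vanishes for $|t|>R$, and $s\mapsto q_s$ is entire with values in $L^\infty[-R,R]$. By (5.1), $s\mapsto q_s*u$ is entire with values in $\mathcal B$.

Since $v_R*u=-T_Ru$, we have, for $\operatorname{Re}s\neq0$,

$$q_s*u=-(V(s)+T_R)(e_s*u).$$

The convolutions converge absolutely, so their order can be changed. Hence

$$\Phi(s)=-(V(s)+T_R)^{-1}(q_s*u)$$

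is holomorphic on $\Delta$ and equals $e_s*u$ off the imaginary axis.

On any bounded interval of values of $t$, the formula $\int_{-\infty}^te^{s(t-x)}u(x)dx$ defines a holomorphic $L^1$-valued function of $s$ on $\{\operatorname{Re}s<\delta_0\}$. It coincides with $\Phi$ on the left half of $\Delta$, and therefore on all of $\Delta$. On the right half, $\Phi(s)(t)=-\int_t^\infty e^{s(t-x)}u(x)dx$. Subtracting gives $\int_{\mathbb R}e^{-sx}u(x)dx=0$ there.

This Laplace transform converges absolutely in the strip $0<\operatorname{Re}s<\delta_0$ and vanishes on an open part of it. Thus $u=0$. ∎

**Reduction.** We may assume $t_0=0$. Let $h$ be null. Put $h_0=h(\mu(0))$ and $g=h\circ\mu-h_0$, so that $g=0$ on $(-\infty,0]$. By A1,

$$\int|g(t)|f(t-z)dt<\infty,\qquad h_0+\int g(t)f(t-z)dt=0\tag{5.2}$$

for almost every $z\in\mathbb R$ in part 1, and for almost every $z<z_0$ in part 2. Since $X^*$ has a density, it is enough to prove that $h_0=0$ and $g=0$ a.e.

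**Case (a).** The density of $X^*$ is a convolution, and under A2 it is positive and lower semicontinuous. Hence $g$ is locally integrable. For very negative $z$ the integrals in (5.2) vanish, so $h_0=0$ and $g*\check f=0$. Both factors are supported in right half-lines. By the theorem of Titchmarsh (1926), two locally integrable functions with such supports have a zero convolution only if one of them is zero. Thus $g=0$.

**Normalization in cases (b) and (c).** The function $\ell$ is eventually non-increasing and tends to zero. In case (b) it is also eventually continuous. Choose a very negative $z_1$ at which (5.2) holds, and replace $(\nu,\varepsilon)$ by $(\nu-z_1,\varepsilon+z_1)$.

We may then assume that $f\asymp\ell$ on $[0,\infty)$, that $\ell$ has the above properties on this whole half-line, and that

$$\int_0^\infty|g|\ell<\infty.\tag{5.3}$$

In case (c) we can keep the same $\gamma$, because $\gamma(\cdot+a)\asymp\gamma$ for each $a>0$. Moreover, (5.2) now holds for almost every $z<0$, in both parts of the theorem.

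For $z<0\le t$ we have $f(t-z)\le C\ell(t-z)\le C\ell(t)$. Letting $z\to-\infty$ in (5.2), dominated convergence gives $h_0=0$. Thus

$$\int_0^\infty g(t)f(t-z)dt=0\tag{5.4}$$

for almost every $z$ in the relevant range.

In case (b), let $c=-\lim_{t\to\infty}t^{-1}\log\ell(t)$. Since $\ell$ is log-concave and integrable, $c\in(0,\infty]$.

**Case (b) with $c=\infty$.** Here we use (5.4) for $z<0$ only, so that part 2 is proved as well. For $s>0$ and $t\ge0$, let

$$M_t(s)=\int_t^\infty f(x)e^{sx}dx<\infty,\qquad M(s)=M_0(s).$$

Log-concavity gives $\ell(t+y)\ell(N)\le\ell(t)\ell(N+y)$ for $t\ge N\ge0$ and $y\ge0$. Hence, for $t\ge N$,

$$e^{-st}M_t(s)=\int_0^\infty f(t+y)e^{sy}dy\le C\,\frac{\ell(t)}{\ell(N)}\,e^{-sN}M(s),\tag{5.5}$$

where $C$ does not depend on $s$.

Multiply (5.4), taken at $z=-y$, by $e^{sy}$ and integrate over $y>0$. Fubini's theorem applies, by (5.3) and by (5.5) with $N=0$. We get

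$$\int_0^\infty g(t)e^{-st}M_t(s)dt=0.$$

Now fix $N>0$ and split this integral at $N$:

$$M(s)\int_0^Ng(t)e^{-st}dt=\int_0^Ng(t)e^{-st}\big(M(s)-M_t(s)\big)dt-\int_N^\infty g(t)e^{-st}M_t(s)dt.$$

We have $0\le M(s)-M_t(s)\le e^{st}$ and $M(s)\ge e^{sN}\int_N^\infty f$, where the last integral is positive. Together with (5.5), this yields

$$e^{sN}\Big|\int_0^Ng(t)e^{-st}dt\Big|\le\frac{\int_0^N|g|}{\int_N^\infty f}+\frac{C}{\ell(N)}\int_N^\infty|g|\ell\qquad\text{for all }s>0.$$

So the entire function $E(s)=\int_0^Ng(t)e^{s(N-t)}dt$ is bounded on the positive real axis. We conclude as in the classical theorem on bounded moments. The function $E$ is of exponential type and is bounded on $\{\operatorname{Re}s\le0\}$. By the Phragmén–Lindelöf principle, applied in the two right quadrants, it is bounded on $\mathbb C$. It is therefore constant, and it tends to zero as $s\to-\infty$. Thus $g=0$ a.e. on $[0,N]$, and $N$ is arbitrary.

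In the two remaining cases, put $f_c(t)=e^{ct}f(t)$ and $g_c(t)=e^{-ct}g(t)$. Then (5.4), for almost every $z\in\mathbb R$, becomes

$$\int g_c(t)f_c(t-z)dt=0.\tag{5.6}$$

**Case (b) with $c<\infty$.** Normalize $\ell(0)=1$ and let $w(t)=e^{c|t|}\ell(|t|)$. On $[0,\infty)$, $\log w$ is concave, non-decreasing, zero at the origin, and $o(t)$. Hence

$$w\ge1,\qquad w(t+y)\le w(t)w(y),\qquad w(t)\le C_\delta e^{\delta|t|}.$$

Let $\mathcal B$ be the space of functions $u$ with $u/w\in L^\infty$. Convolution by $m$ has norm at most $\int|m|w$ on $\mathcal B$, so (5.1) holds.

Take $u=f_c*\mathbb 1_{[0,1]}$ and $v=\check g_c$. Then $0\le u\le1+Cw$. Also $\int u(t)e^{-ct}dt<\infty$, because $f$ is integrable. By (5.3), $\int|v|w<\infty$. So convolution by $|v|$ is bounded on $\mathcal B$, and $\|T_R\|\to0$. By (5.6), $v*u=0$. Since $u\neq0$, Lemma 5.1 forces $v=0$, that is, $g=0$.

**Case (c).** We use three properties of $\gamma$:

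$$\gamma(t-y)\le C_\delta e^{\delta y}\gamma(t)\quad(0\le y\le t),\qquad\gamma*\gamma\le C\gamma,$$

$$\beta_R:=\sup_{t\ge2R}\frac1{\gamma(t)}\int_R^{t-R}\gamma(y)\gamma(t-y)dy\longrightarrow0\quad(R\to\infty).$$

The first two follow from the definition and from monotonicity. For the third, note that the ratio decreases with $R$. For fixed $R$, it tends to $2\int_R^\infty\gamma$ as $t\to\infty$.

Let $\mathcal B$ be the Banach space defined by the norm

$$\|u\|=\sup_{z\le0}\int_0^\infty|u(z+t)|\gamma(t)dt.$$

The shift $u\mapsto u(\cdot+y)$ has norm at most one if $y\le0$, and at most $C_\delta e^{\delta y}$ if $y>0$. So (5.1) holds.

For $m\ge0$, consider the operator $u\mapsto\int m(y)u(\cdot+y)dy$. By Tonelli's theorem:

- if $m$ is supported in $(-\infty,0]$, its norm is at most $\int m$;
- if $m$ is supported in $[0,\infty)$ and $m*\gamma\le a\gamma$, its norm is at most $a$.

Take $u=g_c$ and $v=\check f_c$. The function $u$ vanishes on the negative half-line, and $\|u\|=\int|g_c|\gamma<\infty$ by (5.3). The function $v$ is integrable and nonzero. Since $f_c\le C\gamma$ on $[0,\infty)$, the two bounds above show that convolution by $v$ is bounded on $\mathcal B$.

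Write $T_R=T_R^-+T_R^+$, where the two terms correspond to $m^-=f_c\mathbb 1_{(-\infty,-R)}$ and $m^+=f_c\mathbb 1_{(R,\infty)}$. Then $\|T_R^-\|\le\int m^-\to0$. Moreover, $m^+*m^+\le C\beta_R\gamma$, so $m^+*m^+*\gamma\le C\beta_R\gamma$. Hence $\|(T_R^+)^2\|\le C\beta_R\to0$.

The two operators commute, so the spectral radius of their sum is at most the sum of their spectral radii. Thus $\rho_R\to0$. By (5.6), $v*u=0$, and Lemma 5.1 gives $g=0$. ∎

### 5.2 Proposition 2.2

We construct a nonzero sequence $(a_j)_{j\in\mathbb Z}$, with $a_j=0$ for $j\le0$, such that

$$G(i):=\sum_{n\in A}\pi_na_{i+n}=0\qquad(i\in\mathbb Z)$$

and each sum has finitely many nonzero terms.

Enumerate the integers as $i_1,i_2,\dots$. Start from $a_1=1$ and $a_j=0$ for $j\neq1$. At step $l$, choose $n\in A$ so large that $j_l=i_l+n$ exceeds $1,j_1,\dots,j_{l-1}$, and that $j_l-i_{l'}\notin A$ for all $l'<l$. This is possible because the gaps of $A$ tend to infinity. Then choose $a_{j_l}$ so that $G(i_l)=0$. Later steps add no term to this sum.

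Let $h(x)=a_{\lfloor x\rfloor}$, so that $h\circ\mu=h$ on $\mathbb R$. For $i\in\mathbb Z$ and $0\le\theta<1$,

$$\int h(t)f(t-i-\theta)dt=(1-\theta)G(i)+\theta G(i+1)=0.$$

The same computation shows that $z\mapsto\int|h(t)|f(t-z)dt$ is locally bounded. We can therefore choose a positive density for $\nu(Z)$ that makes $h(X)$ integrable. Then $h$ is null, while $h(X)=1$ with positive probability. ∎

### 5.3 Theorem 2.3

Let $\Psi_k$ be the characteristic function of $f_k$ on $\mathbb R^p$. We list the unlimited coordinates first, so that $\psi_k(\omega)=\Psi_k(\omega,0)$.

If $\omega$ is a common zero of the $\psi_k$, then

$$\mathbb E[e^{i\omega\cdot X_U^*}\mid Z]=e^{i\omega\cdot\nu_U(Z)}\psi_D(\omega)=0.\tag{5.7}$$

Hence $\cos(\omega\cdot X_U^*)$ is a bounded null function of $X$. It is not a.s. zero, since $X_U^*$ has a density. This argument uses neither A2' nor censoring.

For the converse, let $h$ be bounded and null, and put $g=h\circ\mu$. By A2', $g*\check f_k=0$ for each $k$. By Wiener's theorem (Rudin, 1991, theorem 9.3), the distribution $\hat g$ is then supported in the zero set of each $\Psi_k$.

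We need the following classical fact.

*Let $u$ be a bounded function on $\mathbb R$ that is constant on a half-line. If $\hat u$ vanishes on $(-a,a)$, then $u=0$ a.e.*

To see this, take a Schwartz function $m$ with $\int m=1$ and $\hat m$ supported in $(-a/2,a/2)$. Then $m*u=0$. Going to infinity along the half-line shows that the constant is zero. So $mu$ is a square integrable function supported in a half-line, and its Fourier transform vanishes on $(-a/2,a/2)$. This transform is the boundary value of a function in the Hardy space $H^2$ of a half-plane, so it is identically zero. The zeros of $m$ are isolated, and therefore $u=0$.

Now fix $\omega_0\in\mathbb R^d$. For some $k$ and some $a>0$, $\Psi_k$ has no zero in the open cube with center $(\omega_0,0)$ and half-side $a$. Hence

$$(m_1\otimes\dots\otimes m_p)*g=0\tag{5.8}$$

whenever each $m_j$ is a Schwartz function with $\hat m_j$ supported in the $j$-th side of the cube.

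Let $j$ be a censored coordinate. Convolve $g$ with the $m_i$, $i\neq j$, in the other variables, and fix these variables. The resulting function of $t_j$ is bounded and constant on a half-line. By (5.8), its Fourier transform vanishes on $(-a,a)$, so it is zero. Thus (5.8) holds for every Schwartz function $m_j$.

Repeating this for each censored coordinate in turn shows that $\hat g$ vanishes on $(\omega_0+(-a,a)^d)\times\mathbb R^{p-d}$. Since $\omega_0$ is arbitrary, $g=0$ a.e. ∎

### 5.4 Theorem 2.4

**Part 1.** Let $\mathcal G\subset L^\infty(\mathbb R^p)$ be the set of real functions that are a.e. equal to $h\circ\mu$ for some bounded $h$. It is weak-\* closed, being the set of fixed points of the conditional expectation given $\mu$ under a Gaussian measure. By A2', $X^*$ has a positive density. So bounded completeness means that no nonzero $g\in\mathcal G$ satisfies $g*\check f_k=0$ for all $k$.

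For $u\in L^1$, let $F_u$ be the set of tuples for which such a $g$ exists with $\|g\|_\infty\le1$ and $\int gu\ge1$. By weak-\* compactness, $F_u$ is closed in $\mathcal F$. The tuples for which bounded completeness fails form the union of the $F_u$ over a countable dense set of functions $u$. It is therefore enough to show that the bounded complete tuples are dense.

Schwartz densities with compactly supported characteristic functions are dense among all densities. To obtain them, convolve a compactly supported density with a rescaled Schwartz density whose Fourier transform has compact support. Fix such densities $f_k^0$, and let

$$f_k=(1-\delta_k)f_k^0+\delta_k\,\phi(\cdot-m_k),\qquad\delta_k\in(0,1),\ m_k\in\mathbb R^p,$$

where $\phi$ is the standard normal density. Then

$$\psi_k(\omega)=(1-\delta_k)\psi_k^0(\omega)+\delta_kE_k,\qquad E_k=e^{i(\omega,0)\cdot m_k-|\omega|^2/2}.$$

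At a zero of $\psi_k$ we have $\omega\ne0$. The derivative with respect to $\delta_k$ is then $E_k/(1-\delta_k)$. The derivative with respect to $m_k$ in the direction $(\omega,0)$ is $i\delta_k|\omega|^2E_k$. These two numbers span $\mathbb C$ over $\mathbb R$.

Hence the set of $(\omega,\delta,m)$ at which all the $\psi_k$ vanish is empty or is a smooth submanifold of codimension $2K$. Since $d<2K$, its projection on the space of parameters $(\delta,m)$ has measure zero. We can thus choose arbitrarily small $\delta_k$, together with $m_k$, such that the $\psi_k$ have no common zero.

For this tuple, let $g\in\mathcal G$ satisfy $g*\check f_k=0$ for all $k$. The zeros of $\Psi_1$ lie in the compact support of $\Psi_1^0$. So $\hat g$ has compact support, and $g$ has a real analytic version.

If $X_j$ is limited, $\mu_j$ is constant on an interval, and $\partial_jg$ vanishes on an open slab. By analyticity, it vanishes everywhere. Thus $g$ depends on the unlimited coordinates only. Its Fourier transform on $\mathbb R^d$ is supported in the set of common zeros of the $\psi_k$, which is empty. So $g=0$. If $d=0$, $g$ is constant and the conclusion is immediate.

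**Parts 2 and 3.** Fix a cube $Q\subset\mathbb R^d$, a continuous real function $\varphi$ on $Q$, and $\delta>0$. Let $\mathcal O$ be the set of tuples for which some real trigonometric polynomial $P$ satisfies the following two conditions:

- all the frequencies of $P$ are common zeros of the $\psi_k$;
- $\sup_Q|P-\varphi|<\delta$.

We show that the interior of $\mathcal O$ is dense. By (5.7), part 2 then follows by taking $\varphi=1$ and $\delta=1/2$. Part 3 follows by intersecting over the cubes $[-n,n]^d$, the polynomials $\varphi$ with rational coefficients, and the values $\delta=1/n$.

Let $\zeta$ be the density proportional to

$$\prod_{j=1}^p\Big(\frac{\sin^2t_j}{t_j^2}+\frac{\sin^2(t_j+1)}{(t_j+1)^2}\Big).$$

Its Fourier transform has compact support, and $\zeta(t)\ge C^{-1}\prod_j(1+t_j^2)^{-1}$. Convolving with rescalings of $\zeta$, we approximate any tuple by a tuple $(f_k^0)$ whose members have these two properties. Choose $R>0$ such that every $\Psi_k^0$ vanishes for $|\omega|\ge R$.

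A finite measure on $Q$ whose Fourier transform vanishes for $|\omega|>R$ is zero, by analyticity. By the Hahn–Banach theorem, there is therefore a polynomial

$$P_0(x)=\sum_{l=1}^Na_l\cos(\omega_l\cdot x+\theta_l),\qquad|\omega_l|>R,$$

such that $\sup_Q|P_0-\varphi|<\delta/2$. We may assume that the $2N$ points $\pm\omega_l$ are distinct, and we identify $\omega_l$ with $(\omega_l,0)\in\mathbb R^p$.

Choose $r>0$ so small that the balls $B(\pm\omega_l,2r)$ are disjoint and lie outside $B(0,R)$. Require also that moving each $\omega_l$ by at most $r$ changes $P_0$ by less than $\delta/2$ on $Q$.

Let $\chi$ be a smooth real function supported in $B(0,2r)$ and equal to one on the closure of $B(0,r)$. Put $L_k(\xi)=\xi_{2k-1}+i\xi_{2k}$. Since $2K\le d$, these forms involve unlimited coordinates only. Define $u_k$ by

$$\int e^{i\omega\cdot t}u_k(t)dt=\sum_{l=1}^N\Big((\chi L_k)(\omega-\omega_l)+\overline{(\chi L_k)(-\omega-\omega_l)}\Big).$$

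Then $u_k$ is a real Schwartz function with integral zero. By the lower bound on $f_k^0$, the function $f_k=f_k^0+\tau u_k$ is a density for all small $\tau>0$.

Let $B$ be the closed ball of radius $r$ in $\mathbb R^{2K}\times\{0\}$, and identify $\mathbb R^{2K}$ with $\mathbb C^K$. The vector $\psi=(\psi_1,\dots,\psi_K)$ associated with $(f_k)$ satisfies

$$\psi(\omega_l+\xi)=\tau\xi\qquad(\xi\in B).$$

Take any tuple at distance less than $\tau r$ from $(f_k)$, with associated vector $\psi'$. Then $|\psi'-\psi|<\tau r$ everywhere. So the continuous map

$$\xi\mapsto\xi-\psi'(\omega_l+\xi)/\tau$$

sends $B$ into itself. By Brouwer's theorem, it has a fixed point $\xi_l$, and $\psi'(\omega_l+\xi_l)=0$.

Replacing each $\omega_l$ by $\omega_l+\xi_l$ in $P_0$ shows that this tuple belongs to $\mathcal O$. Thus $(f_k)$ is interior to $\mathcal O$, and it tends to $(f_k^0)$ as $\tau\to0$. ∎

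### 5.5 Proposition 2.5

Let $f_U$ and $\psi$ be the density and the characteristic function of $\varepsilon_U$. Put $H(\omega)=\max_{x\in\Omega}\omega\cdot x$. For a unit vector $\theta$, let $x(\theta)$ be the point where the maximum is attained, and let $\kappa(\theta)$ be the Gaussian curvature at this point. Put

$$A(\theta)=(2\pi)^{(d-1)/2}f_U(x(\theta))\,\kappa(\theta)^{-1/2}>0,\qquad\alpha=(d+1)\pi/4.$$

The divergence theorem and the stationary phase formula (Herz, 1962; Hörmander, 1983, theorem 7.7.14) give, uniformly in $\theta$ as $r\to\infty$,

$$r^{(d+1)/2}\psi(r\theta)=A(\theta)e^{i(rH(\theta)-\alpha)}+A(-\theta)e^{-i(rH(-\theta)-\alpha)}+O(1/r).$$

Define the odd continuous function $b(\omega)=(H(\omega)-H(-\omega))/2$. For a positive integer $n$, let

$$\Sigma=\{\omega:\ H(\omega)+H(-\omega)=2\alpha+2(2n+1)\pi\}.$$

This set is the sphere of a norm. It is therefore compact and symmetric, and it is connected because $d\ge2$. For $\omega=r\theta\in\Sigma$, the expansion reads

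$$r^{(d+1)/2}e^{-ib(\omega)}\psi(\omega)=-A(\theta)-A(-\theta)+O(1/r).$$

So, for $n$ large enough,

$$\operatorname{Re}\big(e^{-ib}\psi\big)<0\quad\text{on }\Sigma.\tag{5.9}$$

By compactness, (5.9) also holds for every error density close enough to $f$ in $L^1$.

Suppose that a characteristic function $\psi$ satisfies (5.9) and has no zero. Then $e^{-ib}\psi=|\psi|e^{i\Theta}$ for a continuous real function $\Theta$ on $\mathbb R^d$ with $\Theta(0)=0$. Since $\psi(-\omega)=\overline{\psi(\omega)}$ and $b$ is odd, the continuous function $\Theta(\omega)+\Theta(-\omega)$ takes its values in $2\pi\mathbb Z$. It is thus zero, and $\Theta$ is odd.

An odd continuous function vanishes somewhere on the connected symmetric set $\Sigma$. This contradicts (5.9). Hence $\psi$ has a zero, and (5.7) applies. ∎

### 5.6 Proposition 3.1

A function $\varphi'$ belongs to the identified set if and only if $\varphi'-\varphi$ is null. Part 1 thus follows from Theorem 2.1, and part 2 from Theorems 2.3 and 2.4.

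In part 3, $\mu$ is a homeomorphism onto its range, so $\mu^{-1}(Q)$ is compact. By part 3 of Theorem 2.4, there is a trigonometric polynomial $P$ with $\mathbb E[P(X^*)\mid Z]=0$ that is within $\delta$ of $(\varphi_1-\varphi)\circ\mu$ on this set. Take $\varphi_2=\varphi+P\circ\mu^{-1}$. ∎

## References

Andrews, D. W. K. (2017). Examples of $L^2$-complete and boundedly-complete distributions. *Journal of Econometrics* 199, 213–220.

Berry, S. T. and P. A. Haile (2014). Identification in differentiated products markets using market level data. *Econometrica* 82, 1749–1797.

Berry, S. T. and P. A. Haile (2018). Identification of nonparametric simultaneous equations models with a residual index structure. *Econometrica* 86, 289–315.

Borichev, A. and H. Hedenmalm (1995). Completeness of translates in weighted spaces on the half-line. *Acta Mathematica* 174, 1–84.

Canay, I. A., A. Santos and A. M. Shaikh (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica* 81, 2535–2559.

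Carleman, T. (1944). *L'intégrale de Fourier et questions qui s'y rattachent*. Almqvist & Wiksell.

Chen, X., V. Chernozhukov, S. Lee and W. K. Newey (2014). Local identification of nonparametric and semiparametric models. *Econometrica* 82, 785–809.

D'Haultfœuille, X. (2011). On the completeness condition in nonparametric instrumental problems. *Econometric Theory* 27, 460–471.

Domar, Y. (1975). On the analytic transform of bounded linear functionals on certain Banach algebras. *Studia Mathematica* 53, 203–224.

Domar, Y. (1981). Translation invariant subspaces of weighted $l^p$ and $L^p$ spaces. *Mathematica Scandinavica* 49, 133–144.

Foss, S., D. Korshunov and S. Zachary (2011). *An Introduction to Heavy-Tailed and Subexponential Distributions*. Springer.

Ghosh, J. K. and R. Singh (1966). Unbiased estimation of location and scale parameters. *Annals of Mathematical Statistics* 37, 1671–1675.

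Herz, C. S. (1962). Fourier transforms related to convex sets. *Annals of Mathematics* 75, 81–92.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Hu, Y., S. M. Schennach and J.-L. Shiu (2017). Injectivity of a class of integral operators with compactly supported kernels. *Journal of Econometrics* 200, 48–58.

Hu, Y. and J.-L. Shiu (2018). Nonparametric identification using instrumental variables: sufficient conditions for completeness. *Econometric Theory* 34, 659–693.

Hu, Y. and J.-L. Shiu (2022). A simple test of completeness in a class of nonparametric specification. *Econometric Reviews* 41, 373–399.

Kobayashi, T. (1989). Asymptotic behaviour of the null variety for a convex domain in a non-positively curved space form. *Journal of the Faculty of Science, University of Tokyo, Section IA* 36, 389–478.

Mattner, L. (1992). Completeness of location families, translated moments, and uniqueness of charges. *Probability Theory and Related Fields* 92, 137–149.

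Mattner, L. (1993). Some incomplete but boundedly complete location families. *Annals of Statistics* 21, 2158–2162.

Matzkin, R. L. (2008). Identification in nonparametric simultaneous equations models. *Econometrica* 76, 945–978.

Newey, W. K. and J. L. Powell (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71, 1565–1578.

Newey, W. K., J. L. Powell and F. Vella (1999). Nonparametric estimation of triangular simultaneous equations models. *Econometrica* 67, 565–603.

Rieffel, M. A. (1983). Dimension and stable rank in the K-theory of C\*-algebras. *Proceedings of the London Mathematical Society* 46, 301–333.

Rudin, W. (1991). *Functional Analysis*, 2nd edition. McGraw-Hill.

Titchmarsh, E. C. (1926). The zeros of certain integral functions. *Proceedings of the London Mathematical Society* 25, 283–302.
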